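# Square-Root Regret of the Cross-Entropy Method and Rank-μ CMA-ES for Noisy Convex Optimization without Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cross-entropy method (CEM) and the covariance matrix adaptation evolution strategy (CMA-ES) are standard tools for black-box learning. In most learning applications their evaluations are noisy, and rankings become almost random near the optimum. The usual remedy is to re-evaluate candidates or to enlarge the population. We prove that neither is needed on convex objectives. With a fixed population, one evaluation per candidate and suitable constant stepsizes, both the smoothed CEM and the rank-μ update of CMA-ES reach error $\widetilde O(\sigma d^{3/2}/\sqrt T)$ after $T$ generations in dimension $d$, where $\sigma$ is a quantile scale of the noise. The exponent of $T$ is optimal even among methods that observe function values. The objective may be nonsmooth, its conditioning enters only through logarithms, and the noise may be asymmetric and have no moments. The result follows from a high-probability regret bound, which also gives $\widetilde O(d^{3/2}\sqrt T)$ regret for unconstrained convex dueling bandits, without smoothness or strong convexity.

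**Keywords.** Cross-Entropy Method, CMA-ES, Noisy Optimization, Bandit Convex Optimization, Dueling Bandits, Heavy Tails.

## 1 Introduction

Many learning problems offer only noisy evaluations of candidate solutions, or noisy preferences between them. A popular approach is to sample candidates from a Gaussian, rank them, and move the mean and covariance toward the best ones. This is the principle of CEM (Rubinstein, 1999; Kroese et al., 2006) and of the rank-μ update of CMA-ES (Hansen et al., 2003), which is also a natural gradient method (Ollivier et al., 2017). Both are widely used in policy search (Szita and Lőrincz, 2006; Heidrich-Meisner and Igel, 2009).

Their analysis is a long-standing problem, mainly because the covariance is hard to control (Glasmachers and Krause, 2022; Gissler et al., 2024). Recent progress concerns *exact* evaluations. Akimoto et al. (2022) treat an elitist strategy whose covariance has bounded condition number. Gissler (2024) proves linear convergence on ellipsoidal objectives, and Gissler (2026) treats local minima by coupling with quadratic models. Kimura and Akimoto (2026) obtain convergence of the mean on quadratics under a conditioning hypothesis on the iterates.

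Much less is known under *noise*. Existing convergence results use growing numbers of evaluations per candidate (Hu et al., 2008; Astete-Morales et al., 2014), and practical variants use races or population control (Heidrich-Meisner and Igel, 2009; Hellwig and Beyer, 2016). A large class of evolution strategies cannot beat the rate $T^{-1/2}$ (Astete-Morales et al., 2015), and on general convex objectives no method can (Shamir, 2013). To our knowledge, it has remained open whether rank-based covariance adaptation *attains* this rate on such objectives. Purpose-built bandit algorithms do, with regret $\widetilde O(d^{3/2}\sqrt T)$ in the unconstrained case (Lattimore and György, 2023). They use numerical values and assume sub-Gaussian noise.

We answer this question affirmatively for CEM and for the rank-μ update. Using *rankings alone*, and *without moment conditions*, both have regret $\widetilde O(\sigma d^{3/2}\sqrt T)$ when each optimality gap is clipped at the noise scale $\sigma$. For CEM with log-concave noise and a Lipschitz objective, we also remove the clipping.

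Our proof tracks the Mahalanobis distance to the minimizer together with the log-determinant of the covariance. This type of potential comes from the ellipsoid method and from bandit Newton methods (Lattimore and György, 2023; Fokkema et al., 2024). Those bandit analyses rely on a convex surrogate loss, whereas the expected rank of a candidate is not a convex function. We instead write the expected update as a mixture of Gaussian moments restricted to sublevel sets. We then show that the nonconvexity costs only a small multiple of the regret itself.

## 2 Convex Optimization from Noisy Rankings

Let $f:\mathbb R^d\to\mathbb R$ be convex, with a minimizer $x^*$ and minimum $f^*$. In each generation $n=0,\dots,T-1$, the learner picks $\lambda\ge2$ points $x_n^1,\dots,x_n^\lambda\in\mathbb R^d$. It observes only the *order* of the numbers
$$y_n^i=f(x_n^i)+\xi_n^i,\qquad i=1,\dots,\lambda .$$

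**Assumption 1.** The variables $\xi_n^i$ are i.i.d. and independent of the learner's randomness. For some $\sigma>0$ and $\kappa\ge1$, their law has a density bounded by $\kappa/\sigma$ and gives probability at least $0.9$ to an interval of length $2\sigma$.

Every law with a bounded density qualifies. The number $\kappa$ is scale-free, and $\kappa=3$ suffices for all Gaussian, logistic, Gumbel and Cauchy laws. Shifting the noise does not affect rankings, so we take the interval to be $[-\sigma,\sigma]$.

The learner starts from a Gaussian $\mathcal N(m_0,\Sigma_0)$ with $\Sigma_0\succ0$. Write $|\cdot|$ for the Euclidean norm and $\|x\|_0=|\Sigma_0^{-1/2}x|$.

**Assumption 2.** We have $\|x^*-m_0\|_0\le d$. Further, there are $A\ge1$ and $p\ge1$ such that, for all $x$,
$$A^{-1}(1+\|x-x^*\|_0)^p\le 1+\frac{f(x)-f^*}{\sigma}\le A(1+\|x-x^*\|_0)^p. \tag{1}$$

The first condition asks for a wide enough initial distribution. The second restricts only the growth of $f$ at infinity. It holds with $p=1$ for every Lipschitz convex function whose set of minimizers is nonempty and bounded. It holds with $p=2$ for every strongly convex function of at most quadratic growth. The constant $A$ absorbs the conditioning and the signal-to-noise ratio, and our bounds depend on it only through $\log A$.

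We measure performance by the *clipped regret*
$$\boxed{\;\mathcal R_T=\sum_{n<T}\sum_{i\le\lambda}\min\{f(x_n^i)-f^*,\sigma\}.\;}$$
Clipping is natural for ordinal feedback, since the probability of losing a comparison saturates at large gaps (see Section 7). It does not affect which points are $\varepsilon$-optimal for $\varepsilon<\sigma$.

## 3 Rank-Based Covariance Adaptation

Fix weights $w_1\ge\dots\ge w_\lambda\ge0$ that sum to one and are not all equal. In generation $n$, draw independent $z_n^i\sim\mathcal N(0,I)$ and query $x_n^i=m_n+\Sigma_n^{1/2}z_n^i$. Let $z_n^{(1)},\dots,z_n^{(\lambda)}$ be these vectors in increasing order of $y_n^i$. With stepsizes $\beta>0$ and $\gamma\in(0,1/2]$, set
$$m_{n+1}=m_n+\beta\,\Sigma_n^{1/2}b_n,\qquad \Sigma_{n+1}=(1-\gamma)\Sigma_n+\gamma\,\Sigma_n^{1/2}S_n\Sigma_n^{1/2},\tag{2}$$
where $b_n=\sum_iw_iz_n^{(i)}$. The two algorithms differ in the matrix $S_n$.

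- **Rank-μ CMA-ES** uses $S_n=\sum_iw_iz_n^{(i)}z_n^{(i)\top}$.
- **CEM** fixes $2\le\mu<\lambda$ and sets $w_i=1/\mu$ for $i\le\mu$. It uses the unbiased sample covariance of these $\mu$ *elites*,
$$S_n=\frac1{\mu-1}\sum_{i\le\mu}(z_n^{(i)}-b_n)(z_n^{(i)}-b_n)^\top .$$

Neither algorithm uses projections, restarts or safeguards on the covariance. In both cases,
$$0\preceq S_n\preceq\sum_{i\le\lambda}z_n^iz_n^{i\top}.\tag{3}$$

The law of the queries is equivariant under affine changes of coordinates. In the analysis we therefore take $\Sigma_0=I$ and $f^*=0$. The letters $c,C$ denote positive constants that depend only on $\lambda$ and the weights, and that may change from line to line.

## 4 Gaussian Moments Restricted to Convex Sets

Let $z\sim\mathcal N(0,I)$, and let $K\subseteq\mathbb R^d$ be nonempty, open and convex. Write $\nu$ for the outer unit normal of $K$. Write $\varsigma$ for surface measure on $\partial K$, weighted by the standard Gaussian density.

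**Definition 1. (Restricted Moments)** For $u\in\mathbb R^d$, set
$$a_K=\mathbb E[z\mathbf 1_K(z)],\qquad M_K=\mathbb E[(zz^\top-I)\mathbf 1_K(z)],$$
$$D_K(u)=\langle u,a_K\rangle-\operatorname{tr}M_K,\qquad J_K=\int_{\partial K}|\langle z,\nu\rangle|\,d\varsigma .$$

Testing against unit vectors gives $|a_K|\le1$ and $\|M_K\|_{\rm op}\le1$. Up to normalization, $-\operatorname{tr}M_K$ is the total convex influence of De et al. (2022), who relate it to dilations of $K$. For $\ell\ge1$ and $\zeta\sim\mathcal N(0,1)$, we also write
$$\omega(\ell)=\mathbb E[\zeta^2\mathbf 1\{|\zeta|\ge\ell\}]\le3e^{-\ell^2/4},$$
where the bound follows from the Cauchy–Schwarz inequality.

**Proposition 1. (Restricted Moment Inequalities)**

1. $\operatorname{tr}M_K\le-J_K+\frac12\mathbf 1\{0\notin\overline K\}$.
2. If $\mathbb P(z\in K)\ge2/3$, then $J_K\ge\frac13\mathbb P(z\notin K)$.
3. If $u\in K$ and $\ell\ge1$, then $D_K(u)\ge0$ and
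$$|\langle u,a_K\rangle|\le D_K(u)+J_K,\qquad|u^\top M_Ku|\le\ell|u|\,(D_K(u)+J_K)+|u|^2\omega(\ell).$$
4. Let $\varphi:\mathbb R^d\to\mathbb R$ be convex, and put $F(t)=\mathbb P(\varphi(z)<t)$. If $u\in K=\{\varphi<\tau\}$ and $F'(\tau)$ exists, then $D_K(u)\ge(\tau-\varphi(u))F'(\tau)$.

*Proof of Proposition 1.* For a Lipschitz vector field $V$, the divergence theorem gives
$$\mathbb E[(\operatorname{div}V-\langle z,V\rangle)\mathbf 1_K]=\int\langle V,\nu\rangle\,d\varsigma.\tag{4}$$
Gaussian decay justifies this for unbounded $K$. By convexity, $\langle z-u,\nu\rangle\ge0$ on $\partial K$ for every $u\in\overline K$.

(1) Taking $V=z$ yields $\operatorname{tr}M_K=-J_K+2\int\langle z,\nu\rangle_-\,d\varsigma$. The last integral vanishes if $0\in\overline K$. Otherwise, let $te$ be the point of $\overline K$ nearest to the origin, with $|e|=1$ and $t>0$. On $\partial K$ we then have $\langle z,e\rangle\ge t$ and $\langle z,\nu\rangle_-\le t\langle e,\nu\rangle_-$.

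The part of $\partial K$ where $\langle e,\nu\rangle<0$ projects injectively into $e^\perp$, with Jacobian $|\langle e,\nu\rangle|$. Hence
$$\int\langle z,\nu\rangle_-\,d\varsigma\le \frac{te^{-t^2/2}}{\sqrt{2\pi}}\le\frac14 .$$

(2) Every supporting half-space of $K$ has probability at least $2/3$, so $\langle z,\nu\rangle\ge0.43$ on $\partial K$. Gaussian isoperimetry (Borell, 1975) gives $\varsigma(\partial K)\ge\sqrt{2/\pi}\,\mathbb P(z\notin K)$. Multiplying the two bounds proves the claim.

(3) Taking $V=z-u$ gives $D_K(u)=\int\langle z-u,\nu\rangle\,d\varsigma$, whose integrand is nonnegative. Therefore $D_K(u)\ge0$ and
$$\int|\langle u,\nu\rangle|\,d\varsigma\le D_K(u)+J_K.\tag{5}$$
Taking $V=u$ now proves the first inequality.

For the second, assume $u\ne0$, and put $e=u/|u|$ and $\zeta=\langle e,z\rangle$. Let $V=\psi(\zeta)e$, where $\psi$ clips its argument to $[-\ell,\ell]$. The function $\psi'(\zeta)-\zeta\psi(\zeta)$ equals $1-\zeta^2$ when $|\zeta|<\ell$, and differs from it by at most $\zeta^2$ elsewhere. By (4),
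$$|e^\top M_Ke|\le\ell\int|\langle e,\nu\rangle|\,d\varsigma+\omega(\ell).$$
Multiply by $|u|^2$ and apply (5).

(4) For $\theta\ge1$, convexity gives $\{\varphi<\varphi(u)+\theta(\tau-\varphi(u))\}\subseteq u+\theta(K-u)$. With $\phi_d$ the Gaussian density, it follows that
$$F\big(\varphi(u)+\theta(\tau-\varphi(u))\big)\le\int_K\theta^d\phi_d(u+\theta(z-u))\,dz,$$
with equality at $\theta=1$. Comparing right derivatives there,
$$(\tau-\varphi(u))F'(\tau)\le\mathbb E[(d-\langle z,z-u\rangle)\mathbf 1_K]=D_K(u).\qquad\blacksquare$$

## 5 Square-Root Regret

We first study a single generation. Until Theorem 1, we condition on the past and drop the index $n$. Let
$$Y=f(m+\Sigma^{1/2}z),\qquad K_\tau=\{z:f(m+\Sigma^{1/2}z)<\tau\},\qquad F(\tau)=\mathbb P(Y<\tau).$$
For $\tau>0$, write $a_\tau,M_\tau,D_\tau,J_\tau$ for the restricted moments of $K_\tau$. For $\tau\le0$ the set is empty, and we set them to zero. Marginals of log-concave functions are log-concave (Prékopa, 1973). Thus $F$ is log-concave and positive on $(0,\infty)$, and hence locally Lipschitz there.

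Let $t_k$ be the $k$-th smallest of $y^2,\dots,y^\lambda$. Define the measure
$$\Pi=\lambda\sum_{k<\lambda}(w_k-w_{k+1})\operatorname{Law}(t_k-\xi^1).$$
Its mass is at most $\lambda$, and it has a density $\pi\le\lambda\kappa/\sigma$. Our first lemma shows that a noisy ranking acts like exact selection at a level drawn from $\Pi$.

**Lemma 1. (Rankings as Random Levels)** For both algorithms,
$$\mathbb Eb=\int a_\tau\,d\Pi,\qquad\mathbb E\operatorname{tr}(S-I)\le\int\operatorname{tr}M_\tau\,d\Pi .$$
Moreover, for all $u\in\mathbb R^d$ and $\ell\ge1$,
$$-\mathbb E\,u^\top(S-I)u\le\int\big(|u^\top M_\tau u|+\ell|u||\langle u,a_\tau\rangle|\big)d\Pi+\lambda^2|u|^2\omega(\ell).$$

*Proof of Lemma 1.* Ties have probability zero. Candidate 1 has rank at most $k$ exactly when $z^1\in K_{t_k-\xi^1}$. Its weight is therefore
$$w_\lambda+\sum_{k<\lambda}(w_k-w_{k+1})\mathbf 1\{z^1\in K_{t_k-\xi^1}\}.$$
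The levels $t_k-\xi^1$ are independent of $z^1$, and both $z$ and $zz^\top-I$ are centered. By symmetry among the candidates,
$$\mathbb Eb=\int a_\tau\,d\Pi,\qquad\mathbb E\sum_iw_iz^{(i)}z^{(i)\top}-I=\int M_\tau\,d\Pi .$$
This proves the lemma for the rank-μ update.

For CEM, we have $S=\sum_iw_iz^{(i)}z^{(i)\top}-W$, where
$$W=\frac1{\mu(\mu-1)}\sum_{i,j\le\mu,\ i\ne j}z^{(i)}z^{(j)\top}.$$
Given the $(\mu+1)$-th smallest of all $\lambda$ observations, the elites, listed in random order, are i.i.d. Hence $\mathbb EW\succeq0$, which gives the trace bound.

Let $\bar z$ be the average of the best $\mu-1$ vectors among $z^2,\dots,z^\lambda$. If candidate 1 is an elite, these are the other elites. Integrating out $z^1$ gives
$$\mathbb E\,u^\top Wu=\frac\lambda\mu\,\mathbb E\big[\langle u,\bar z\rangle\langle u,a_{t_\mu-\xi^1}\rangle\big].$$
Here $\Pi=(\lambda/\mu)\operatorname{Law}(t_\mu-\xi^1)$. So the event $|\langle u,\bar z\rangle|\le\ell|u|$ contributes at most $\ell|u|\int|\langle u,a_\tau\rangle|\,d\Pi$. Its complement contributes at most $\lambda^2|u|^2\omega(\ell)$, because $|a_\tau|\le1$ and $|\langle u,\bar z\rangle|\le\max_j|\langle u,z^j\rangle|$. $\blacksquare$

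Next we relate these moments to the regret. Fix $\delta\in(0,1)$ and put
$$\Lambda=p+\log(AT/\delta).$$
Let $s=\inf\{t:\mathbb P(Y\le t)\ge2/3\}$, and define
$$h=\min\{s/\sigma,1\},\qquad r=\mathbb E\min\{Y/\sigma,1\},\qquad\bar J=\int J_\tau\,d\Pi .$$
The subgradient inequality at $m$ gives $\mathbb P(Y\ge f(m))\ge1/2$. Together with the bounds on the mass and density of $\Pi$, this yields
$$f(m)\le s,\qquad\min\{f(m),\sigma\}\le2\sigma r,\qquad\Pi((0,s])\le\lambda\kappa h.\tag{6}$$

**Lemma 2. (Signal in a Noisy Ranking)** Under Assumptions 1 and 2, for every $m$ and every $\Sigma\succ0$,
$$\text{(a)}\quad\int_s^\infty\tau F'(\tau)\,d\Pi\ge\frac{ch}\Lambda,\qquad\qquad\text{(b)}\quad r\le C(\kappa h+\bar J).$$

*Proof of Lemma 2.* Let $\xi,\xi'$ be independent noise variables, independent of $Y$. Let $y=Y+\xi$ have distribution function $Q$ and density $g$. Call a number $t$ *central* if $Q(t)\in[0.02,0.98]$.

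Choose $k$ with $w_k>w_{k+1}$. The density of $t_k$ is a constant multiple of $Q^{k-1}(1-Q)^{\lambda-1-k}g$, so it is at least $cg$ at central points. Consequently,
$$\pi(\tau)\ge c\,\mathbb E[g(\tau+\xi)\mathbf 1\{\tau+\xi\text{ central}\}],\qquad\Pi(\cdot)\ge c\,\mathbb P(y-\xi'\in\cdot\,,\ y\text{ central}).\tag{7}$$

(a) We may assume $s>0$. Put $X=m+\Sigma^{1/2}z-x^*$ and $v^2=\mathbb E|X|^2$. A scalar Gaussian $X_j$ with mean $\bar x$ and variance $\varrho$ satisfies, for $\theta>0$,
$$\mathbb Ee^{-\theta X_j^2}=(1+2\theta\varrho)^{-1/2}e^{-\theta\bar x^2/(1+2\theta\varrho)}\le(1+2\theta\,\mathbb EX_j^2)^{-1/2}.$$
Multiplying over an eigenbasis of $\Sigma$ gives $\mathbb Ee^{-\theta|X|^2}\le(1+2\theta v^2)^{-1/2}$. Apply Markov's inequality to this bound with $\theta=5000/v^2$, and also to $|X|^2$. It follows that $v/100\le|X|\le100v$ with probability at least $0.98$.

Let $\mathcal E$ be the event that these bounds on $|X|$ hold, that $Y\ge s$, that $|\xi|\le\sigma$, and that $y$ is central. Then
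$$\mathbb P(\mathcal E)\ge\tfrac13-0.02-0.1-0.04>\tfrac16 .$$
On $\mathcal E$ we have $Y+\sigma\le y+2\sigma\le3(Y+\sigma)$. By (1), $y+2\sigma$ then lies in a deterministic interval $\mathcal I\subset(0,\infty)$ with
$$\int_{\mathcal I}\frac{dt}t\le\log3+2\log A+2p\log100\le C\Lambda .$$
Since $g$ is the density of $y$, the Cauchy–Schwarz inequality gives
$$\frac1{36}\le\mathbb E[(y+2\sigma)g(y)\mathbf 1_{\mathcal E}]\;\mathbb E\Big[\frac{\mathbf 1\{y+2\sigma\in\mathcal I\}}{(y+2\sigma)g(y)}\Big]\le C\Lambda\,\mathbb E[(y+2\sigma)g(y)\mathbf 1_{\mathcal E}].$$
On $\mathcal E$ we also have $Y\ge\frac s{s+3\sigma}(Y+3\sigma)\ge\frac h4(y+2\sigma)$. Using (7), we conclude that
$$\int_s^\infty\tau F'(\tau)\,d\Pi=\mathbb E[Y\pi(Y)\mathbf 1\{Y\ge s\}]\ge c\,\mathbb E[Yg(y)\mathbf 1_{\mathcal E}]\ge\frac{ch}\Lambda .$$

(b) If $\kappa s>\sigma/10$, then $r\le1\le10\kappa h$. So assume $\kappa s\le\sigma/10$.

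Let $F_\xi$ be the distribution function of the noise. The set $\mathcal B=\{t:F_\xi(t)\in[0.2,0.8]\}$ lies in $[-\sigma,\sigma]$ and has noise probability $0.6$. We have $\frac23F_\xi(t-s)\le Q(t)\le F_\xi(t)$, and $F_\xi$ changes by at most $0.1$ over a distance $s$. Hence $y$ is central whenever $\xi\in\mathcal B$ and $Y\le s$.

Fix $t>0$ with $2s\le t\le\sigma$. Split $[-\sigma,\sigma]$ into at most $5\sigma/t$ cells of length at most $t/2$. By Cauchy–Schwarz and symmetry, with probability at least $0.036\,t/\sigma$ both $\xi$ and $\xi'$ lie in $\mathcal B$, they share a cell, and $\xi>\xi'$. Independently, $Y\le s$ with probability at least $2/3$. When both events occur, $y$ is central and $y-\xi'\in(0,t]$.

By (7), $\Pi((0,t])\ge ct/\sigma$. It follows that
$$\min\{Y/\sigma,1\}\le2h+C\,\Pi((0,Y]).$$
For $\tau>s$, the set $K_\tau$ has probability at least $2/3$. Proposition 1(2) and (6) therefore give
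$$\mathbb E\,\Pi((0,Y])=\int_0^\infty\mathbb P(Y\ge\tau)\,d\Pi\le\lambda\kappa h+3\bar J.\qquad\blacksquare$$

We can now state the main result.

**Theorem 1. (Regret of CEM and Rank-μ CMA-ES)** There are constants $C_0,C$, depending only on $\lambda$ and the weights, with the following property. Suppose Assumptions 1 and 2 hold, let $q\ge C_0\kappa\Lambda^2$, and run either algorithm with
$$\beta=q\sqrt{d/T},\qquad\gamma=\frac1{q\sqrt{dT}} .$$
Then, with probability at least $1-\delta$,
$$\boxed{\;\mathcal R_T+\sum_{n<T}\min\{f(m_n)-f^*,\sigma\}\le C\sigma q^2d^{3/2}\sqrt T.\;}$$

*Proof of Theorem 1.* The left side is at most $(\lambda+1)\sigma T$, so we may assume $T\ge q^4d^3$. We will first choose a constant $C_1\ge2$, and then $C_0\ge8C_1$. The generic constants $c,C$ depend on neither. Set
$$\ell=4\sqrt\Lambda,\qquad\rho=C_1qd\sqrt\Lambda,\qquad\eta=\frac{\gamma\ell\rho}\beta=\frac{4C_1\Lambda}q,\qquad\Gamma=qd^{3/2}\Lambda\sqrt T .$$
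Then $\eta\le1/2$, $\gamma\le\min\{\beta,1/2\}$, $2d\le\rho\le\sqrt T$, $\kappa\le T$, $3(d+\Lambda)\le T$ and $\omega(\ell)\le3T^{-4}$.

*Step 1: Anchors.* Let $\epsilon_0=2^{-p}A^{-1}T^{-3}$. The *anchors* are the points $x^*$ and $x^*+\epsilon_0e_j$, where $e_1,\dots,e_d$ is the standard basis. By convexity and (1), every anchor $x$ has $f(x)\le\tau_0/2$, where $\tau_0=2\sigma T^{-3}$.

For an anchor $x$, put $u_n=\Sigma_n^{-1/2}(x-m_n)$, so that $|u_0|\le2d$. Let $N\ge1$ be the first generation at which $|u_n|>\rho$ for some anchor. Let $L_n=\log\det\Sigma_n$, so that $L_0=0$.

For $n<N$, subtracting the vectors of two anchors gives $\epsilon_0^2(\Sigma_n^{-1})_{jj}\le4\rho^2$. Hadamard's inequality and $\Sigma_{n+1}\succeq\Sigma_n/2$ then imply
$$-L_n\le d\log(8\rho^2/\epsilon_0^2)\le Cd\Lambda\qquad\text{for all }n\le N.\tag{8}$$

*Step 2: A potential.* Fix an anchor and define
$$\Psi_n=\frac{|u_n|^2}{2\beta}+\frac{1+2\eta}\gamma L_n .$$
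Put $H=\gamma(S_n-I)$ and $B=(I+H)^{-1}$, so that $0\prec B\preceq2I$. By (2),
$$|u_{n+1}|^2=(u_n-\beta b_n)^\top B(u_n-\beta b_n).$$
Use $B=I-H+HBH$ in the term quadratic in $u_n$, and $B=I-BH$ in the cross term. This gives
$$|u_{n+1}|^2\le|u_n|^2-2\beta\langle u_n,b_n\rangle-u_n^\top Hu_n+4|Hu_n|^2+4\beta^2|b_n|^2 .$$
Also, $L_{n+1}-L_n=\log\det(I+H)\le\operatorname{tr}H$. Hence $\Psi_{n+1}-\Psi_n\le Z_n+E_n$, where
$$Z_n=-\langle u_n,b_n\rangle-\frac\gamma{2\beta}u_n^\top(S_n-I)u_n+(1+2\eta)\operatorname{tr}(S_n-I),$$
$$E_n=\frac{2\gamma^2}\beta|(S_n-I)u_n|^2+2\beta|b_n|^2 .$$

*Step 3: Drift.* Let $\mathbb E_n$ denote expectation given the generations before $n$. Suppose $n<N$, and write $u=u_n$. By Lemma 1,
$$\mathbb E_nZ_n\le\int\Big[-D_\tau(u)+2\eta\operatorname{tr}M_\tau+\frac\gamma{2\beta}\big(|u^\top M_\tau u|+\ell\rho|\langle u,a_\tau\rangle|\big)\Big]d\Pi+\frac CT .$$
We bound the terms of the integrand as follows.

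- If $\tau>0$ and $0\notin\overline{K_\tau}$, then $\tau\le f(m_n)\le s$. By Proposition 1(1) and (6), the second term integrates to at most $-2\eta\bar J+\eta\lambda\kappa h$.
- If $\tau>\tau_0$, then $u\in K_\tau$. By Proposition 1(3), the third term is at most $\eta(D_\tau(u)+J_\tau)+\rho^2\omega(\ell)$.
- If $0<\tau\le\tau_0$, the first and third terms total at most $2\rho+d+\rho^2\le4T$. These levels have $\Pi$-mass at most $2\lambda T^{-2}$.

Altogether,
$$\mathbb E_nZ_n\le-\frac12\int_{\tau_0}^\infty D_\tau(u)\,d\Pi-\eta\bar J+\eta\lambda\kappa h+\frac CT .$$
Proposition 1(4) gives $D_\tau(u)\ge\tau F'(\tau)/2$ for almost every $\tau>\tau_0$. If $s\ge\tau_0$, we apply Lemma 2(a). Otherwise $h\le2T^{-3}$. In either case,
$$\mathbb E_nZ_n\le-\frac{ch}\Lambda-\eta\bar J+\eta\lambda\kappa h+\frac CT .$$
Now $\eta\kappa\le4C_1/(C_0\Lambda)$. For $C_0/C_1$ large enough, we thus have $(\lambda+1)\eta\kappa\le c/\Lambda$. Writing $r_n$ for the value of $r$ in generation $n$, Lemma 2(b) yields
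$$\mathbb E_nZ_n\le-\eta(\kappa h+\bar J)+\frac CT\le-c\eta r_n+\frac CT.\tag{9}$$

*Step 4: Fluctuations.* For a unit vector $e$ determined by the past, set
$$\Xi_n=1+\sum_{i\le\lambda}\big(\langle e,z_n^i\rangle^2+|z_n^i|^2/d\big).$$
Then $\mathbb E_n\exp(\Xi_n/8)\le C$.

We use the standard martingale Bernstein bound in the following form. Suppose $V_n$ is determined by generations $0,\dots,n$, and $|V_n|\le v\,\Xi_n$ for a constant $v$. Then, for $1\le t\le T$, with probability at least $1-e^{-t}$,
$$\max_{n\le T}\sum_{k<n}(V_k-\mathbb E_kV_k)\le Cv\sqrt{Tt}.\tag{10}$$
Indeed, $\mathbb E_k\exp(\theta(V_k-\mathbb E_kV_k))\le\exp(Cv^2\theta^2)$ for $0\le\theta\le c/v$. The bound follows from the maximal inequality for nonnegative supermartingales, with $\theta=c\sqrt{t/T}/v$.

Take $e=u_n/|u_n|$, or any unit vector if $u_n=0$. For $n<N$, (3) gives $u_n^\top S_nu_n\le\rho^2\Xi_n$ and $\operatorname{tr}S_n\le d\,\Xi_n$. Thus $|(S_n-I)u_n|^2\le2d\rho^2\Xi_n^2$. We also have $|b_n|^2\le d\,\Xi_n$. Since $\gamma\rho=\eta\beta/\ell$,
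$$|Z_n|\le C\rho\,\Xi_n,\qquad E_n\le C\beta d\,(\Xi_n^2/\Lambda+\Xi_n).$$

Apply (10) with $t=3\Lambda$ to $Z_n\mathbf 1\{n<N\}$ for each anchor, and to $\sum_i\min\{f(x_n^i)/\sigma,1\}$. Require also that $\Xi_n\le C\Lambda$ for each anchor and each $n<T$. There are at most $3T^2$ requirements, and each fails with probability at most $e^{-3\Lambda}\le\delta/T^3$. So all of them hold with probability at least $1-\delta$. We work on this event.

*Step 5: Conclusion.* Sum the increments of $\Psi$ and use (8) and (9). For every anchor and every $n\le\min\{N,T\}$,
$$\frac{|u_n|^2}{2\beta}+c\eta\sum_{k<n}r_k\le C\Big(\frac{d^2}\beta+\frac{d\Lambda}\gamma+\beta d\Lambda T+\rho\sqrt{T\Lambda}+1\Big)\le CC_1\Gamma.\tag{11}$$
On the other hand, $\rho^2/(2\beta)=C_1^2\Gamma/2$. Choose $C_1$ larger than twice the last constant $C$ in (11). Then $N\le T$ would contradict (11) at $n=N$, so $N>T$.

Taking $n=T$ in (11) now gives
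$$\sum_{k<T}r_k\le\frac{CC_1\Gamma}\eta\le Cq^2d^{3/2}\sqrt T .$$
The bound for the means follows from (6). The bound for the queries follows from Step 4, which gives $\mathcal R_T\le\sigma\lambda\sum_{k<T}r_k+C\sigma\sqrt{T\Lambda}$. $\blacksquare$

We make three remarks. First, the theorem gives an optimization rate. Take $\delta=1/T$ and $q=C_0\kappa\Lambda^2$, and return the mean $\widehat m$ of a uniformly random generation. Then
$$\mathbb E\min\{f(\widehat m)-f^*,\sigma\}\le C\kappa^2\Lambda^4\,\frac{\sigma d^{3/2}}{\sqrt T}.$$
For $\varepsilon<\sigma$, it follows that $\widetilde O(\kappa^4d^3\sigma^2/\varepsilon^2)$ evaluations give an $\varepsilon$-optimal point with probability $0.9$. Shamir (2013) shows that $\Omega(d^2/\varepsilon^2)$ evaluations are necessary under unit Gaussian noise, even with observed values and a smooth, strongly convex objective. The exponent of $\varepsilon$ is therefore optimal. We do not claim this for the exponent of $d$.

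Second, little prior knowledge is needed. Given $T$, there is a single tuning parameter $q$, and every sufficiently large value is admissible. The noise scale and the conditioning affect the admissible range only through $\log A$.

Third, the scope has limits. The population is fixed, and our constants may grow exponentially with $\lambda$. The evolution paths and separate stepsize control of the full CMA-ES are not part of (2). The noise law must also be the same at all points. Some such condition is necessary, since otherwise rank-based selection can favor good quantiles over good means (Goschin et al., 2013).

## 6 Removing the Density Assumption and the Clipping

Assumption 1 excludes discrete noise. If the values $y_n^i$ are available, a bounded density can be enforced by adding an independent Gaussian variable to each value before ranking. Kalogerias (2020) uses such fictitious noise to smooth the threshold event in conditional value-at-risk learning.

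**Corollary 1. (Arbitrary Noise)** Let the noise be i.i.d. with any law that gives probability at least $0.95$ to an interval of length $2\sigma_0>0$. Add independent $\mathcal N(0,\sigma_0^2)$ variables to the observations before ranking. If Assumption 2 holds with $\sigma=3\sigma_0$, then Theorem 1 holds with this $\sigma$ and with $\kappa=2$.

*Proof of Corollary 1.* The total noise has density at most $1/(\sigma_0\sqrt{2\pi})\le2/\sigma$. The added variable exceeds $2\sigma_0$ in absolute value with probability below $0.05$. So the total noise gives probability at least $0.9$ to an interval of length $6\sigma_0$. $\blacksquare$

To bound the ordinary, unclipped regret, we must also keep the search distribution from spreading. For CEM, log-concavity of the noise ensures this.

**Theorem 2. (Unclipped Regret of CEM)** Run CEM as in Theorem 1, with $C_0$ large enough and $T\ge q^4d^3$. Suppose that $f$ is $G$-Lipschitz, that the noise density is log-concave, and that $\Sigma_0=(R/d)^2I$ with $R\ge|x^*-m_0|$. Then, with probability at least $1-2\delta$,
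$$\boxed{\;\sum_{n<T}\sum_{i\le\lambda}\big(f(x_n^i)-f^*\big)\le C\big(\sigma+q\sqrt\Lambda\,GR\big)\,q^2d^{3/2}\sqrt T.\;}$$

*Proof of Theorem 2.* In coordinates where $\Sigma_0=I$, the Lipschitz constant is $GR/d$. Condition on the past and on the $(\mu+1)$-th smallest observation $t$. The elites are then i.i.d., with density proportional to
$$\phi_d(z)\,F_\xi\big(t-f(m_n+\Sigma_n^{1/2}z)\big).$$
The second factor is log-concave, because $\log F_\xi$ is concave and nondecreasing. A standard Gaussian reweighted by a log-concave function has covariance at most $I$ (Brascamp and Lieb, 1976). Since $S_n$ is unbiased, $\mathbb E_nS_n\preceq I$.

Fix a unit vector $a$, and put $e=\Sigma_n^{1/2}a/|\Sigma_n^{1/2}a|$. By (2),
$$\log(a^\top\Sigma_{n+1}a)-\log(a^\top\Sigma_na)\le\gamma(e^\top S_ne-1).$$
The right side has nonpositive conditional mean, and its absolute value is at most $\gamma\,\Xi_n$. Apply (10) with $t=3d+3\Lambda$. For $C_0$ large enough, this gives
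$$\max_{n\le T}\log(a^\top\Sigma_na)\le C\gamma\sqrt{T(d+\Lambda)}\le C\sqrt\Lambda/q\le\log2 .$$
Take a union bound over a $1/4$-net of the sphere with at most $9^d$ points. With probability at least $1-\delta$, we obtain $\|\Sigma_n\|_{\rm op}\le4$ for all $n\le T$.

On the event used in Theorem 1, we also have $N>T$ and $|z_n^i|^2\le Cd\Lambda$. Hence $|x_n^i-x^*|\le2(\rho+|z_n^i|)\le C\rho$. With $C_1$ now fixed, every gap is therefore at most $Cq\sqrt\Lambda\,GR$. So each gap is at most $1+Cq\sqrt\Lambda\,GR/\sigma$ times its clipped value, and Theorem 1 completes the proof. $\blacksquare$

For bounded $\sigma$, $\kappa$ and $GR$, this has the same order in $d$ and $T$ as the bound of Lattimore and György (2023), although CEM sees only rankings.

## 7 A Simple Example: Learning from Duels

Consider Bradley–Terry preferences, under which $x$ beats $x'$ with probability
$$P(x\succ x')=\frac1{1+e^{f(x)-f(x')}} .$$
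This is our model with $\lambda=2$ and with $-\xi$ standard Gumbel. Assumption 1 holds with $\sigma=3$ and $\kappa=2$. With weights $(1,0)$, the rank-μ update draws two points from $\mathcal N(m_n,\Sigma_n)$, observes the winner $x_n^+$, and sets
$$m_{n+1}=(1-\beta)m_n+\beta x_n^+,\qquad\Sigma_{n+1}=(1-\gamma)\Sigma_n+\gamma(x_n^+-m_n)(x_n^+-m_n)^\top .$$

We have $P(x^*\succ x)-\frac12\le\frac14\min\{f(x)-f^*,3\}$. Theorem 1 therefore bounds the standard dueling regret. For every convex $f$ satisfying Assumption 2, with $q=2C_0\Lambda^2$ and with probability at least $1-\delta$,
$$\sum_{n<T}\big(P(x^*\succ x_n^1)+P(x^*\succ x_n^2)-1\big)\le C\Lambda^4d^{3/2}\sqrt T .$$

For comparison, Yue and Joachims (2009) obtain regret of order $T^{3/4}$ without strong convexity. Kumagai (2017) obtains order $\sqrt{T\log T}$ for smooth and strongly convex costs. Both keep their queries in a bounded domain, which we do not, and both allow other link functions. For smooth convex costs and the logistic link, Saha et al. (2022) use on the order of $\varepsilon^{-4}$ duels to find an $\varepsilon$-optimal point. The recursion above uses $\widetilde O(d^3\varepsilon^{-2})$ duels and needs no smoothness.

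## 8 Conclusion

We proved that CEM and the rank-μ update of CMA-ES attain the rate $T^{-1/2}$, up to logarithms, on noisy convex objectives. They do so with a fixed population, without re-evaluations and without moment conditions on the noise. Open questions include the optimal power of $d$, the benefit of large populations, constrained queries, and the effect of evolution paths under noise.
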